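# Selective elimination in polynomially many steps: a randomized gradient method that approaches the conjugate gradient bound on every spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a randomized gradient method for strictly convex quadratic programming that adapts to the whole spectrum of the Hessian. It moves only along the negative gradient, stores a fixed number of vectors and scalars, and has no input parameters. Its steplengths are multiples of a frozen Cauchy or safeguarded Yuan steplength, kept constant over blocks of heavy-tailed random length. Let $\kappa$ be the condition number, and let $K$ conjugate gradient steps suffice to halve the error from every starting point. In exact arithmetic, from any starting point and with high probability, the method reduces the gradient by a factor $\varepsilon$ within $(1+\eta)K\log_2(1/\varepsilon)$ iterations plus a delay polynomial in $K$, $\log\kappa$ and $1/\eta$. In particular, its iteration count is polynomial in the dimension, $\log\kappa$ and $\log(1/\varepsilon)$. By contrast, the SDC method with $m\ge2$ constant steps and $h\ge m+2$ Cauchy steps per cycle can require a number of iterations that grows as a power of $\kappa$ in dimension three. The new method is nonmonotone and the delay has very large degree, so the result is theoretical.

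**Keywords** gradient methods · Yuan steplength · conjugate gradients · iteration complexity

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$

where $A$ is symmetric positive definite with condition number $\kappa$, and gradient methods

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\quad \alpha_k>0. \tag{1.2}$$

The Steepest Descent (SD) method uses the Cauchy steplength $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$. Its asymptotic behaviour is governed by the two extreme eigenvalues [1], and its worst-case convergence factor is $(\kappa-1)/(\kappa+1)$. The Barzilai–Borwein method [3], although much faster in practice, has the same worst-case factor [19].

The Conjugate Gradient (CG) method responds to the entire spectrum. In $K$ steps it multiplies the $A$-norm of the error by at most

$$\Gamma_K=\min_{\deg P\le K,\ P(0)=1}\ \max_{\lambda\in\operatorname{spec}(A)}|P(\lambda)|. \tag{1.3}$$

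This one bound contains finite termination, the $\sqrt\kappa$ rate, and the benefits of outliers, clusters and gaps [2,6].

De Asmundis, di Serafino, Hager, Toraldo and Zhang [5] sought similar benefits within (1.2). Their SDC method alternates $h$ Cauchy steps with $m$ steps that use a frozen Yuan steplength [21]. Each constant block is meant to remove one eigencomponent of the gradient, leaving a smaller and better conditioned problem. They observed this *selective elimination* numerically and proved $R$-linear convergence. We ask how much selective elimination can provably achieve.

There are two obstacles. A long step restores components removed earlier, an effect called rebound in [22]. To make a removal last, the reciprocal steplength must therefore approximate an eigenvalue very accurately. Moreover, a method with bounded storage cannot remember the eigenvalues it has found.

Several related results are known. The Chebyshev rate for an interval containing the spectrum is attained by prescribed steplengths [20] and, asymptotically, by suitably distributed ones [12,14]. Leja points give good steplengths when a set containing the spectrum is supplied [17]. Limited memory steepest descent terminates finitely if its memory grows with the number of distinct eigenvalues [7]; this memory can be held in scalars [22].

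The closest results are due to Gu [10,11]. Confirming a prediction of Dai and Fletcher [4], Gu proves doubly exponential convergence from almost every starting point when Cauchy or sampled Ritz steplengths are reused often enough. The required number of repetitions depends on the number of distinct eigenvalues. The estimates are asymptotic, with constants that depend on the starting point, and cyclic SD has exceptional trajectories that converge only linearly [13]. To our knowledge, no gradient method with bounded storage has been shown to have an iteration count polynomial in $n$ and $\log\kappa$, or to adapt to (1.3) on general spectra.

We give a method with both properties. If $\Gamma_K\le e^{-\gamma K}$ with $\gamma>0$, then for $0<\eta\le1/2$ and any starting point it satisfies, with high probability,

$$\|g_k\|\le e^{-(1-\eta)\gamma(k-k_0)}\|g_0\|\qquad\text{for all }k. \tag{1.4}$$

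The delay $k_0$ is polynomial in $K$, $\log\kappa$, $\gamma$, $1/\gamma$ and $1/\eta$, with no further dependence on the dimension or the eigenvalue gaps. None of these quantities is given to the method. The benchmark (1.3) is the worst case over starting points for the given matrix; we make no comparison with an individual CG run.

Our steplengths combine retards [8] with random relaxation [16]. The main new ingredient is a heavy-tailed law for the block lengths. It keeps the eigencomponents at very different sizes, so that a single Rayleigh quotient locates the dominant one with the required accuracy.

Section 2 collects known facts. Section 3 shows how selective elimination can fail for SDC and defines the new method. Section 4 proves the convergence estimate, and Section 5 derives (1.4) and its consequences. Section 6 concludes.

Throughout, arithmetic is exact, $g_0\ne0$, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. All the methods considered are invariant under scaling of $f$, so we assume that the extreme eigenvalues of $A$ are $1$ and $\kappa$.

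## 2 Preliminary results

The *weight* $w_k(\lambda)$ of an eigenvalue is the squared norm of the projection of $g_k$ on its eigenspace. We call $\theta=1/\alpha_k$ the *shift* of a step. Then

$$w_{k+1}(\lambda)=(1-\lambda/\theta)^2\,w_k(\lambda). \tag{2.1}$$

In particular, steps with given shifts commute, and $|1-\lambda/\theta|\le\kappa$ whenever $\theta\ge1$.

The normalized weights form a probability distribution on the spectrum, with mean and standard deviation

$$a_k=\frac1{\alpha_k^{SD}},\qquad \beta_k=\frac{\|Ag_k-a_kg_k\|}{\|g_k\|}.$$

Suppose that $\beta_k>0$, and let $a_k'$ be the mean after a Cauchy step from $x_k$. The reciprocal of the Yuan steplength computed from this step is

$$\theta_k^Y=\frac{a_k+a_k'+\sqrt{(a_k-a_k')^2+4\beta_k^2}}2 .$$

This is the larger Ritz value of $A$ on $\operatorname{span}\{g_k,Ag_k\}$ (see [22, Appendix B]). Thus $a_k\le\theta_k^Y\le\kappa$, and $\theta_k^Y$ is a smooth function of the first three moments of the distribution. Both $a_k$ and $\theta_k^Y$ are covariant under increasing affine changes of the spectral variable.

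The bound (1.3) is sharp for each matrix [9].

**Theorem 2.1** *For every $A$ and $K$,*

$$\max_{g\ne0}\ \min_{\deg P\le K,\ P(0)=1}\frac{\|P(A)g\|}{\|g\|}=\Gamma_K .$$

Hence $\Gamma_K$ is the exact worst-case factor of $K$ CG steps. No method (1.2) can guarantee $\|g_K\|<\Gamma_K\|g_0\|$ for all starting points.

We also need the equilibrium measure and the Bernstein–Walsh inequality [15, Chapters 3–5].

**Theorem 2.2** *Let $E\subset\mathbb C$ be a nondegenerate segment or a finite union of closed discs of positive radii. There are a probability measure $\omega$ on $\partial E$ and a constant $V_E$ such that*

$$G_E(w)=\int\log|z-w|\,d\omega(z)-V_E$$

*is nonnegative and vanishes on $E$. If $U(w)=\sum_j\sigma_j\log|w-z_j|$ is a finite sum with $\sigma_j\ge0$ and $\sum_j\sigma_j=1$, then*

$$U(w)\le\max_EU+G_E(w),\qquad w\in\mathbb C. \tag{2.2}$$

*For $r,s>0$ we have $G_{[0,r]}(-s)=\operatorname{arcosh}(1+2s/r)\le2\sqrt{s/r}$.*

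Finally, we use Ville's inequality: a nonnegative supermartingale with initial value $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.

## 3 A new gradient method

We first show that SDC itself does not have an iteration count polynomial in $n$ and $\log\kappa$. The hypothesis below covers every pair $(h,m)$ tested in [5, Section 5].

**Proposition 3.1** *Let $m\ge2$ and $h\ge m+2$. There is $c=c(h,m)>0$ such that, for all sufficiently large $\kappa$, some problem (1.1) with $n=3$ and condition number $\kappa$ has a starting point from which SDC satisfies*

$$\|g_k\|\ge\tfrac12\|g_0\|\qquad\text{for all }k\le c\,\kappa^{1/(2m+1)}.$$

*Proof* Put $\tau=\kappa^{-1/(2m+1)}$. Express eigenvalues and shifts in the variable $z$ defined by

$$\lambda=1+\frac{\kappa-1}{1+\tau}(1+z).$$

Place the eigenvalues at $z=-1,-\tau,\tau$, and normalize their weights as $y$, $(1-\tanh v)/2$, $(1+\tanh v)/2$. A step with shift $\theta$ multiplies the weights by $(z-\theta)^2$, up to a common factor. The Cauchy shift is $(\tau\tanh v-y)/(1+y)$.

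For $v=O(\sqrt\tau)$ we obtain the following rules, with constants depending only on $h$ and $m$.

(a) If $y$ is bounded away from zero, a Cauchy step gives $y\mapsto y^{-1}(1+O(\tau))$ and $v\mapsto v+O(\tau)$.

(b) A shift $\tau s$ with $s=O(\sqrt\tau)$ gives $y\mapsto\tau^{-2}y(1+O(\tau))$ and $v\mapsto v-2s+O(\tau)$.

(c) If $y=O(\tau^2)$, the Cauchy shift is $\tau(v+O(\tau))$. If $|\log y|=O(1)$, the Yuan shift is $\tau(v+O(\tau))$.

All but the last assertion follow by substitution. For the last, merge the two upper eigenvalues at their mean $\tau\tanh v$. This changes the first three moments by $O(\tau^2)$, and the resulting two-point distribution has larger Ritz value $\tau\tanh v$.

Start a cycle with $y=\tau^{-2m}\hat y$ in the box $|\log\hat y|\le1$, $|v|\le\sqrt\tau$. The first Cauchy step follows (a). The next $m$ follow (b) and (c), and bring $y$ to $\hat y^{-1}(1+O(\tau))$. The remaining $h-m-1\ge1$ follow (a). The Yuan shift is determined by the gradient preceding the last Cauchy step, so the constant block follows (b) and (c). The cycle therefore acts on the box as a continuous map

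$$\log\hat y\mapsto(-1)^{h-m}\log\hat y+O(\tau),\qquad v\mapsto(-1)^{m+1}(2m-1)v+O(\tau).$$

Consider an arc in the box joining the lines $v=\pm\sqrt\tau$. Since $2m-1\ge3$, its image contains a subarc that joins these lines and lies between them. Also, $|\log\hat y|$ grows by only $O(\tau)$ per cycle. By induction, some point of the segment $\hat y=1$ stays in the box for at least $c_1/\tau$ cycles, with $c_1>0$.

During these cycles every shift satisfies $1+\theta\ge c_2\tau^{2m}$, with $c_2>0$. Every steplength is therefore $O(\kappa^{-1}\tau^{-2m})=O(\tau)$. The component belonging to $\lambda=1$ carries a fraction $1-O(\tau^{2m})$ of $\|g_0\|^2$, and each step multiplies it by $1-O(\tau)$. The claim follows for small $c$. □

In this example two close eigenvalues keep nearly equal weights, so the shift falls between them and removes neither. Our method is designed to make such ties rare at all distances. It has an integer parameter $R\ge1$, which is removed in Section 5. We call it RBC, for Random Blocks of Constant steplengths.

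Let $Z$ be a random variable with

$$\mathbb P(Z>z)=(R^{100}/z)^{1/10},\qquad z\ge R^{100}.$$

The block lengths are independent copies of

$$m=\min\{\lceil Z\rceil,\ R^{400}\}. \tag{3.1}$$

**Algorithm RBC($R$).** Repeat the following *sweep*, where $x_k$ is the current point.

1. Set $\vartheta=\min\{\theta_k^Y,\ a_k+\beta_k\}$, or simply $\vartheta=a_k$. If $\beta_k=0$, use the latter.
2. Draw $\xi$ uniformly from $[1,2]$ and $m_1,\dots,m_{R^4}$ according to (3.1), independently of each other and of the past.
3. For $u=1,\dots,R^4$, perform $m_u$ steps (1.2) with the constant steplength $1/\theta_u$, where

$$\theta_u=\vartheta\,(1+\xi2^{-u}). \tag{3.2}$$

Each iteration costs one product with $A$. The Cauchy step that defines $\theta_k^Y$ is only a trial step and costs one more product per sweep. The lengths $m_u$ can be drawn when needed, so a fixed number of vectors and scalars is stored.

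The analysis uses only the inequalities

$$a_k\le\vartheta\le\min\{a_k+\beta_k,\ \kappa\}. \tag{3.3}$$

It thus relies on the freezing idea of SDC and not on the particular form of the Yuan steplength.

The sequence (3.2) probes every scale around $\vartheta$, and so breaks ties between nearby eigenvalues. The heavy tail in (3.1) keeps distant shifts from restoring them. To make this precise, we measure the closeness of two logarithmic weights by applying to their difference the function

$$\psi(x)=\min\{1,\ R|x|^{-1/2}\},\qquad\psi(0)=1.$$

**Lemma 3.1** *Let $D_0,D_1,\dots$ be a real sequence whose increments all have the same sign, and let $m$ be given by (3.1).*

*(i) If the moduli of the increments lie in $[\Delta,\frac32\Delta]$ for some $\Delta>0$, then $\mathbb E\psi(D_m)\le\psi(D_0)+2R^{-30}$.*

*(ii) If the moduli of the increments are at least $\frac12R^{-24}$, then $\mathbb E\psi(D_m)\le3R^{-24}$.*

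*Proof* We have $m=\lceil Z\rceil$ except with probability $R^{-30}$, and the density of $Z$ is at most $R^{-100}/10$.

(i) Extend the sequence to a function $D(z)$ by linear interpolation. The total variation of $\psi\circ D$ is at most $2$, so

$$\mathbb E\psi(D_m)\le\mathbb E\psi(D(Z))+R^{-30}+R^{-100}.$$

It suffices to prove $\mathbb E\psi(D(Z))\le\psi(D_0)$. This is clear if $\psi(D_0)=1$ or if $|D|$ is increasing. Otherwise $D$ vanishes at some $z_*>0$. With $x=z/z_*$, the bounds on the increments give

$$\left|\frac{D_0}{D(z)}\right|\le1+\frac{3x}{2(1-x)}\quad(x<1),\qquad \left|\frac{D_0}{D(z)}\right|\le\frac3{2(x-1)}\quad(x>1).$$

Taking square roots, we get $\psi(D(z))/\psi(D_0)-1\le\phi(x)$, where

$$\phi(x)=\frac{3x}{2\sqrt{1-x}}\quad(x<1),\qquad \phi(x)=\sqrt{\frac3{2(x-1)}}-1\quad(x>1).$$

Both $\int_0^1x^{-1/2}(1-x)^{-1/2}dx$ and $\int_1^\infty x^{-1}(x-1)^{-1/2}dx$ equal $\pi$. Therefore

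$$\int_0^\infty\phi(x)\,x^{-11/10}dx\le\tfrac32\pi+\sqrt{\tfrac32}\,\pi-10<0 .$$

Since $\phi$ is positive below $5/2$ and negative above it, the integral over any half-line $[x_0,\infty)$ with $x_0>0$ is also negative. The density of $Z/z_*$ is proportional to $x^{-11/10}$ on such a half-line, which proves (i).

(ii) The inequality $\psi(D_j)>R^{-24}$ requires $|D_j|<R^{50}$. This holds for at most $4R^{74}+1$ indices $j$. Hence $\mathbb E\psi(D_m)\le R^{-24}+R^{-26}+R^{-30}$. □

## 4 Convergence analysis of the RBC method

This section proves the following estimate.

**Theorem 4.1** *There is an absolute integer constant $R_0\ge2$ with the following property. Let $K\ge1$ and $\gamma>0$ satisfy $\Gamma_K\le e^{-\gamma K}$, and let*

$$R\ge\max\{R_0,\ K(\gamma+\log4\kappa)\}. \tag{4.1}$$

*For every starting point and every $t>0$, with probability at least $1-e^{-t}$, RBC($R$) satisfies*

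$$\log\frac{\|g_k\|}{\|g_0\|}\le-\Big(\gamma-\frac1R\Big)k+(1+t)R^{500}\qquad\text{for all }k\ge0 .$$

We take $R_0$ large enough for all the numerical inequalities below. Note that (4.1) gives $K\le R$ and $\gamma+\log4\kappa\le R$.

The proof has three parts. We divide the spectrum into polynomially many groups. We then show that a sweep aimed accurately at the heaviest group decreases a potential at nearly the rate $\gamma$. Finally, we show that almost all sweeps are accurate.

Choose a polynomial

$$P(z)=\prod_{j=1}^K(1-z/z_j),\qquad z_j\in[1,\kappa],$$

with $|P|\le e^{-\gamma K}$ on the spectrum. To obtain it, write a minimizer of (1.3) as $\prod_{j=1}^K(1-s_jz)$ with $s_j\in\mathbb C$. Projecting each $s_j$ onto $[1/\kappa,1]$ cannot increase $|1-s_j\lambda|=\lambda|1/\lambda-s_j|$ for $\lambda\in[1,\kappa]$.

Define the local scale

$$\delta(\lambda)=\min\Big\{\lambda,\ e^{-R}+\min_j|\lambda-z_j|\Big\},\qquad\lambda\ge1.$$

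This function is 1-Lipschitz and satisfies $e^{-R}\le\delta(\lambda)\le\lambda$.

Discard the eigenvalues of zero initial weight. Since $\xi$ has a density, almost surely no shift equals an eigenvalue, and the remaining weights stay positive. We group these eigenvalues from left to right. Let $c_i$ be the smallest one not yet grouped, put $\rho_i=R^{-6}\delta(c_i)$, and let $I_i$ consist of those in $[c_i,\ c_i+\rho_i/R]$. This gives groups $I_1,\dots,I_N$, and

$$R^{-6}e^{-R}\le\rho_i\le R^{-6}c_i,\qquad|\rho_i-\rho_j|\le R^{-6}|c_i-c_j|. \tag{4.2}$$

**Lemma 4.1** *We have $N\le R^{10}$. Moreover, if $z\in\mathbb C$ and $|z-c_i|\le R^4\rho_i$, then*

$$K^{-1}\log|P(z)|\le-\gamma+2R^{-2}.$$

*Proof* The intervals defining the groups are disjoint and lie in $[1,2\kappa]$. Each contributes at least $R^{-7}/2$ to

$$\int_1^{2\kappa}\frac{d\lambda}{\delta(\lambda)}\le\log2\kappa+2K\log(1+2\kappa e^R)\le5R^2 .$$

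Thus $N\le10R^9\le R^{10}$.

For the second claim, note that $R^4\rho_i=R^{-2}\delta(c_i)$. Suppose first that $|c_i-z_j|\ge e^{-R}$ for all $j$. Then $|z-z_j|\le(1+2R^{-2})|c_i-z_j|$ for all $j$, and the claim follows from $|P(c_i)|\le e^{-\gamma K}$.

Otherwise $\delta(c_i)\le2e^{-R}$, and one factor of $P(z)$ has modulus at most $(1+2R^{-2})e^{-R}$. The others have modulus at most $4\kappa$, and $e^{-R}(4\kappa)^K\le e^{-\gamma K}$ by (4.1). □

As in [4], we work with logarithms of weights. The *level* of a group is

$$X_i=\log\sum_{\lambda\in I_i}w_k(\lambda),$$

where the iteration index is omitted on the left. We also set

$$L_{ij}=\log\big(|c_i-c_j|+\rho_i+\rho_j\big)\in[-2R,R].$$

For a probability vector $\sigma\in\mathbb R^N$, put

$$v_i(\sigma)=\sum_j\sigma_jL_{ij}-\log c_i .$$

The next lemma brings the rate $\gamma$ into the analysis. Its proof rotates zeros onto a ray, a classical device for minimum modulus estimates.

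**Lemma 4.2** *For every probability vector $\sigma$ there is an index $i$ with $\sigma_i>0$ and $v_i(\sigma)\le-\gamma+7R^{-2}$.*

*Proof* Let $v$ be the minimum of $v_i(\sigma)$ over the support of $\sigma$, and let $U(z)=\sum_j\sigma_j\log|z-c_j|$. For $i$ in the support define

$$V_i(r)=\sum_j\sigma_j\log\big|r-|c_i-c_j|\big| .$$

By the triangle inequality, $U\ge V_i(r)$ on the circle $|z-c_i|=r$. By (4.2),

$$V_i(-2\rho_i)\ge\sum_j\sigma_jL_{ij}-R^{-6}.$$

Theorem 2.2, applied to $[0,R^4\rho_i]$, gives a point $r_i$ of this segment with $V_i(r_i)\ge V_i(-2\rho_i)-3R^{-2}$. Here $r_i>0$, because $V_i(0)=-\infty$. Since $r_i\le R^{-2}c_i$, we obtain

$$U(z)-\log|z|\ge v-5R^{-2}\qquad\text{for }|z-c_i|=r_i. \tag{4.3}$$

Let $E$ be the union of the closed discs bounded by these circles. Then (4.3) holds on $\partial E$. We integrate it against the measure $\omega$ of Theorem 2.2. As $G_E$ vanishes at the centres, the result is

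$$-G_E(0)\ge v-5R^{-2}.$$

On the other hand, (2.2) and Lemma 4.1 give

$$0=K^{-1}\log|P(0)|\le-\gamma+2R^{-2}+G_E(0).$$

Combining the two inequalities proves the lemma. □

At the beginning of a sweep, let $l$ be the first index maximizing $X_i$. We call the sweep *accurate* if

$$|\vartheta-c_l|\le\rho_l/2 .$$

This property is decided before the random draws of the sweep. An accurate sweep places its shifts where the gradient is largest, as in the construction of Leja points [17].

The largest level can rise in such a sweep because of rebound. We therefore replace it by a discrete logarithmic energy in an external field (see [18] for the continuous theory):

$$F(X)=\max_\sigma\Big\{\sum_i\sigma_iX_i+q\sum_{i,j}\sigma_i\sigma_j\big(L_{ij}-\log c_i-\log c_j\big)\Big\},\qquad q=R^{407},$$

where $\sigma$ ranges over probability vectors. The function $F$ is nondecreasing in each level, and adding a constant to all levels adds that constant to $F$. Furthermore,

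$$\big|F(X)-\max_iX_i\big|\le4qR. \tag{4.4}$$

Let $X$ and $X'$ be the levels before and after a sweep. Let $\ell\le R^{404}$ be its number of steps, and $\ell_0$ the number of steps in its first $4R$ blocks. Put $\chi=0$ if the sweep is accurate and $\chi=1$ otherwise.

**Lemma 4.3** *Every sweep satisfies*

$$F(X')-F(X)+2\gamma\ell\le22R^{-2}\ell+2R\ell_0+2R\ell\chi .$$

*Proof* One step raises each level by at most $2\log\kappa$. Since $\gamma+\log\kappa\le R$, this settles the case $\chi=1$.

Let the sweep be accurate. For $u>4R$ we have $0\le\theta_u-\vartheta\le\kappa2^{-4R}\le\rho_l/2$, so $|\theta_u-c_l|\le\rho_l$. It follows that

$$\log|1-\lambda/\theta_u|\le L_{il}-\log c_l+2R^{-6},\qquad\lambda\in I_i .$$

Put $s=\ell-\ell_0$ and $\bar X_i=X_i+2s(L_{il}-\log c_l)$. Then

$$F(X')\le F(\bar X)+4R^{-6}s+2\ell_0\log\kappa. \tag{4.5}$$

Let $\sigma$ attain the maximum in $F(\bar X)$. Using the same $\sigma$ in $F(X)$ gives

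$$F(\bar X)-F(X)\le2s\,v_l(\sigma). \tag{4.6}$$

By the first-order conditions on the simplex, every index in the support of $\sigma$ maximizes $\bar X_i+2q\,v_i(\sigma)$. Take the index $i$ given by Lemma 4.2. Since $X_i\le X_l$, we have $\bar X_i-\bar X_l\le6Rs$, and therefore

$$v_l(\sigma)\le v_i(\sigma)+\frac{3Rs}q\le-\gamma+10R^{-2}.$$

Together with (4.5) and (4.6), this proves the claim. □

It remains to control the inaccurate sweeps. Call a pair of groups $i<j$ *separated* if

$$d:=c_j-c_i\ge\tfrac15\min\{\rho_i,\rho_j\},$$

and let $c=(c_i+c_j)/2$ be its centre. By (4.2), each group of a separated pair has diameter at most $6d/R$. Our second potential is

$$\Psi(X)=\sum_{\text{separated }i<j}\psi(X_j-X_i)\in[0,R^{20}].$$

**Lemma 4.4** *At the beginning of an inaccurate sweep, some separated pair satisfies $\psi(X_j-X_i)=1$ and $|\vartheta-c|\le3d$.*

*Proof* Among the groups with level at least $X_l-R^2$, choose $I_j$ to maximize $d=|c_j-c_l|$. By (4.2), every eigenvalue in these groups is within $(1+R^{-7})d+\rho_l/R$ of $c_l$. The other groups carry a fraction at most $Ne^{-R^2}$ of the total weight, and $\kappa\sqrt N e^{-R^2/2}\le\rho_l/R$. Hence the root mean square distance from $c_l$ satisfies

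$$\sqrt{(a_k-c_l)^2+\beta_k^2}\le(1+R^{-7})d+2\rho_l/R .$$

By (3.3),

$$|\vartheta-c_l|\le|a_k-c_l|+\beta_k\le2d+3\rho_l/R .$$

The left side exceeds $\rho_l/2$, so $d\ge\rho_l/5$. The groups $l$ and $j$ are thus separated, and their levels differ by at most $R^2$. Their centre satisfies $|\vartheta-c|\le\frac52d+15d/R\le3d$. □

In the next lemma, expectations are conditional on the history preceding the sweep.

**Lemma 4.5** *Every separated pair satisfies*

$$\mathbb E\psi(X_j'-X_i')\le\psi(X_j-X_i)+R^{-23}.$$

*If $|\vartheta-c|\le R^{24}d$, then $\mathbb E\psi(X_j'-X_i')\le R^{-23}$. Consequently,*

$$\mathbb E\Psi(X')-\Psi(X)\le R^{-3}-\chi. \tag{4.7}$$

*Proof* By (2.1), a step with shift $\theta$ changes $X_j-X_i$ by an amount between the least and the greatest of the numbers

$$2\log\frac{|\lambda'-\theta|}{|\lambda-\theta|}=4\operatorname{sign}(x)\operatorname{artanh}\frac{\min\{|x|,y\}}{\max\{|x|,y\}},\qquad\lambda\in I_i,\ \lambda'\in I_j. \tag{4.8}$$

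Here

$$x=\frac{\lambda+\lambda'}2-\theta=c-\theta+O(d/R),\qquad y=\frac{\lambda'-\lambda}2=\frac d2+O(d/R),$$

with absolute implied constants. This has two consequences, whatever the current weights.

(A) If $d/20\le|\theta-c|\le2R^{24}d$, the numbers (4.8) have one sign and moduli at least $\frac12R^{-24}$. This follows from $\operatorname{artanh}r\ge r$.

(B) If $|\theta-c|\ge d$, they have one sign and their moduli differ by a factor at most $3/2$. Indeed, $y/|x|=(1+O(1/R))\,d/(2|\theta-c|)\le0.6$.

*Case 1: $|\vartheta-c|\le R^{24}d$.* We show that, for every $\xi$, some shift of the sweep satisfies (A). The last offset $\theta_{R^4}-\vartheta$ is at most $\kappa2^{1-R^4}\le d/100$. Thus the last shift satisfies (A) unless it is within $d/20$ of $c$.

In that event $|\vartheta-c|\le d/10$. Since $c\ge d/2$, the first offset is $\vartheta\xi/2\ge d/5$. Successive offsets are halved, so one of them lies in $[d/5,2d/5]$, and the corresponding shift satisfies (A).

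Condition on $\xi$, select such a block, and condition on the lengths of all other blocks. Because the steps commute, we may regard the selected block as the last one. Lemma 3.1(ii) gives

$$\mathbb E\psi(X_j'-X_i')\le3R^{-24}\le R^{-23}.$$

*Case 2: $|\vartheta-c|>R^{24}d$.* If $c<\vartheta$, all shifts satisfy (B). Otherwise put $T=c-\vartheta$. The offset $\theta_u-\vartheta$ is uniform on $[\vartheta2^{-u},\vartheta2^{1-u}]$. At most two of these intervals meet $(T-d,T+d)$, and each that does has length at least $T/4$. Hence all shifts satisfy (B), except with probability at most $16R^{-24}$.

Condition on a value of $\xi$ for which they do, and apply Lemma 3.1(i) to the $R^4$ blocks in turn. We obtain

$$\mathbb E\psi(X_j'-X_i')\le\psi(X_j-X_i)+2R^{-26}+16R^{-24},$$

which proves the first assertion.

Finally, sum over the at most $R^{20}$ separated pairs. If $\chi=1$, Lemma 4.4 provides a pair that falls under Case 1 and initially contributes $1$ to $\Psi$. This gives (4.7). □

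*Proof of Theorem 4.1* Let $\bar\ell=\mathbb E\ell$. By (3.1),

$$R^{374}\le\bar\ell\le R^{404},\qquad\mathbb E\ell_0=4R^{-3}\bar\ell .$$

To each sweep assign the random variable

$$Y=22R^{-2}\ell+2R\ell_0+2R\ell\chi-\frac{2\ell}R+2R\bar\ell\,\big(\Psi(X')-\Psi(X)\big).$$

The past determines $\chi$, and the block lengths are independent of the past. In the conditional expectation of $Y$, the term $2R\bar\ell\chi$ is therefore cancelled by (4.7):

$$\mathbb EY\le\big(22R^{-2}+8R^{-2}+2R^{-2}-2R^{-1}\big)\bar\ell\le-R^{373}.$$

Also $|Y|\le R^{426}$. Put $\zeta=R^{-490}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have, conditionally on the past,

$$\mathbb Ee^{\zeta Y}\le1-\zeta R^{373}+\zeta^2R^{852}\le1 .$$

By Ville's inequality, with probability at least $1-e^{-t}$ all partial sums of the variables $Y$ are at most $tR^{490}$.

On this event, sum Lemma 4.3 over the sweeps up to one that ends at iteration $k$. The differences of $\Psi$ telescope. Writing $X^k$ for the levels at iteration $k$, we get

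$$F(X^k)-F(X^0)+2\Big(\gamma-\frac1R\Big)k\le tR^{490}+2R^{425}.$$

Since $0\le2\log\|g_k\|-\max_iX_i^k\le\log N$, (4.4) gives

$$2\log\frac{\|g_k\|}{\|g_0\|}\le F(X^k)-F(X^0)+8R^{408}+\log N .$$

Within a sweep, $\log\|g_k\|+\gamma k$ rises by at most $R\ell\le R^{405}$. These three estimates prove the theorem for every $k$. □

## 5 Comparison with the CG method

We remove the parameter by doubling. For $s=0,1,2,\dots$, put $R_s=2^s$ and run RBC($R_s$) from the current point for exactly $R_s^{501}$ iterations, interrupting the last sweep if necessary. We call this the *parameter-free RBC method*. Its random schedule does not depend on the problem.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $K\ge1$ and $\gamma>0$ satisfy $\Gamma_K\le e^{-\gamma K}$. Let $0<\eta\le1/2$ and $t\ge1$, and put*

$$k_0=\Big(t+\frac1\eta+\frac1\gamma+K(\gamma+\log4\kappa)\Big)^C .$$

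*For every starting point, with probability at least $1-e^{-t}$, the parameter-free RBC method satisfies*

$$\|g_k\|\le e^{-(1-\eta)\gamma(k-k_0)}\|g_0\|\qquad\text{for all }k\ge0 .$$

*Proof* Let $R$ be the least integer satisfying (4.1). The stages with $R_s<R$ contain at most $2R^{501}$ steps, so they raise $\log\|g_k\|+\gamma k$ by at most $2R^{502}$.

Apply Theorem 4.1 to each later stage, conditionally on its past, with $t+s+1$ in place of $t$. The failure probabilities sum to less than $e^{-t}$. Outside these failures, $\log\|g_k\|+\gamma k$ exceeds its value at the beginning of stage $s$ by at most $(3+t+s)R_s^{500}$ throughout that stage.

If iteration $k$ belongs to a stage $s\ge1$, then $R_s\le2k^{1/501}$. Summing over the stages gives, for an absolute constant $C_1$,

$$\log\frac{\|g_k\|}{\|g_0\|}\le-\gamma k+2R^{502}+C_1t\,k^{1-1/502}.$$

The last term is at most $\eta\gamma k+(C_1t)^{502}(\eta\gamma)^{-501}$. The assertion therefore holds whenever

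$$k_0\ge\frac2\gamma\Big(2R^{502}+(C_1t)^{502}(\eta\gamma)^{-501}\Big),$$

and this is true for a sufficiently large absolute $C$. □

The standard bounds for CG now have counterparts for a gradient method. Below, poly denotes a polynomial with absolute degree and coefficients.

**Corollary 5.1** *Fix a starting point, $0<\eta\le1$ and $t\ge1$. In each of the following cases, with probability at least $1-e^{-t}$, the parameter-free RBC method satisfies $\|g_k\|\le\varepsilon\|g_0\|$ for all $\varepsilon\in(0,1)$ and all $k\ge k(\varepsilon)$.*

*(i) For every $A$,*

$$k(\varepsilon)=\log(1/\varepsilon)+\operatorname{poly}(n,\log\kappa,t).$$

*(ii) If $\Gamma_K\le1/2$, then*

$$k(\varepsilon)=(1+\eta)K\log_2(1/\varepsilon)+\operatorname{poly}(K,\log\kappa,t,1/\eta).$$

*(iii) If all but $p$ distinct eigenvalues lie in an interval $[\lambda_*,\kappa'\lambda_*]$ with $\lambda_*>0$ and $\kappa'>1$, then*

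$$k(\varepsilon)=(1+\eta)\frac{\sqrt{\kappa'}}2\log(1/\varepsilon)+\operatorname{poly}(p,\kappa',\log\kappa,t,1/\eta).$$

*Proof* For (i), note that $\Gamma_n=0$ and apply Theorem 5.1 with $K=n$, $\gamma=2$ and $\eta=1/2$. For (ii), apply it with $\gamma=(\log2)/K$ and with $\eta/2$ in place of $\eta$.

For (iii), multiply the $p$ linear factors that vanish at the exceptional eigenvalues by the normalized Chebyshev polynomial of degree $K-p$ for the interval. Each linear factor has modulus at most $\kappa$ on the spectrum, so

$$\Gamma_K\le2\kappa^pe^{-2(K-p)/\sqrt{\kappa'}}\le2(e^2\kappa)^pe^{-2K/\sqrt{\kappa'}}.$$

With $K=\lceil2(p+1)(2+\log\kappa)\sqrt{\kappa'}/\eta\rceil$ we may take $\gamma=2(1-\eta/4)/\sqrt{\kappa'}$. Apply Theorem 5.1 with $\eta/4$ in place of $\eta$, and use $(1-\eta/4)^{-2}\le1+\eta$. □

Part (i) corresponds to finite termination and should be contrasted with Proposition 3.1.

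Part (ii) applies to arbitrary arrangements of clusters and gaps. If $K$ is the least integer with $\Gamma_K\le1/2$, Theorem 2.1 shows that every Krylov method needs at least $K$ steps to halve the gradient from some starting point. On every matrix, RBC therefore halves the gradient in a number of steps polynomial in this optimum and in $\log\kappa$.

Part (iii) is a quantitative form of selective elimination. After the delay, the guaranteed rate is that of the better conditioned problem left when the outliers are removed. The outliers may lie at either end of the spectrum, and the method never stores them.

Since $f(x_k)-\min f\le\kappa\,(\|g_k\|/\|g_0\|)^2\,(f(x_0)-\min f)$, corresponding bounds hold for the objective function.

## 6 Conclusions

Blocks of constant steplengths were introduced in the SDC method to remove eigencomponents selectively. We have shown that a randomized form of this mechanism comes arbitrarily close to the rate per step of any fixed-degree CG bound, after a polynomial delay in which the condition number enters only through its logarithm. It needs no momentum, no stored Ritz values and no prior spectral information. With fixed block lengths the mechanism can fail in dimension three.

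The exponents in (3.1) were chosen to simplify the proof and are far too large for computation. The method also allows very large intermediate gradients, and the analysis ignores rounding errors. It remains open how small the delay can be made, and whether a monotone gradient method with bounded storage can satisfy a comparable bound.
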